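\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RFaa}{\mathsf{RFaa}}
\newcommand{\Lens}{\mathsf{Lens}}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\rd}[4]{\frac{\mathsf{r}\,#1}{\mathsf{r}#2}(#3)\cdot #4}
\newcommand{\RD}[1]{\textbf{[RD.#1]}}
\newcommand{\W}[1]{\textbf{[W.#1]}}

\title{Reverse Faà di Bruno's Formula without the Stable Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

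\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Biggin and Lemay proved a higher-order reverse chain rule for those Cartesian reverse differential categories that satisfy an additional axiom, the stable rule. We prove a higher-order reverse chain rule for all Cartesian reverse differential categories. It has one summand for each set partition, covers every sequence of forward derivatives, reverse derivatives and transposes, and needs only the first five of the seven axioms. Under the stable rule it reduces to the formula of Biggin and Lemay, which can otherwise fail at order three. We use the new formula to construct cofree Cartesian reverse differential categories, and deduce that none of the derivatives occurring in it can be dispensed with.
\end{abstract}

\section{Introduction}

The forward derivative of a smooth function multiplies a vector by its Jacobian, and the reverse derivative multiplies a vector by the transposed Jacobian. These operations are axiomatized by Cartesian differential categories \cite{BCS} and Cartesian reverse differential categories \cite{CCG}, respectively. The second structure contains the first, since forward derivatives and transposes can both be recovered from reverse derivatives \cite[Thm 16 \& 42]{CCG}. Each theory has a chain rule among its axioms, and so one can ask for the higher-order derivatives of a composite.

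For forward derivatives the answer is \textbf{Faà di Bruno's Formula}, a sum over set partitions which is valid in every Cartesian differential category \cite{CS,GL}. Biggin and Lemay obtained a reverse formula by transposing the forward one \cite[Thm 4.5]{BL}. To identify the transposed forward derivatives with higher-order reverse derivatives, they assumed a further identity, the \textbf{stable rule}. They left open whether this rule follows from the axioms. They also asked whether a reverse formula leads to cofree Cartesian reverse differential categories, in the way that the forward formula leads to cofree Cartesian differential categories \cite{CS,GL}. Theirs is the only earlier categorical reverse formula that we know of. Higher-order reverse differentiation of real smooth functions, for which the stable rule holds, is treated in \cite{GG,Bet}, and Naumann and Lee \cite{NL} give rewrite rules for arbitrary nestings of the two modes in that setting.

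Our main result is a reverse Faà di Bruno's Formula that does not require the stable rule (Thm \ref{thm:main}). The difficulty is that, without this rule, an iterated derivative depends on the order in which its arguments were created and transposed. We record that order in a word $w$, and so obtain a \textbf{mixed derivative} $f_w$ (Def \ref{def:mixed}). The higher-order reverse and forward derivatives correspond to the words $012\cdots n$ and $01020\cdots n0$. We show that $(g\circ f)_w$ is a sum over the partitions $\cP$ of the non-zero letters of $w$. In the summand for $\cP$, the map $g$ is differentiated along the word obtained by collapsing each block to one letter. For each block, $f$ is differentiated along the word obtained by changing all letters outside that block to $0$. Both the forward formula and the formula of Biggin and Lemay are special cases (Ex \ref{ex:forward} and Cor \ref{cor:stable}). The latter does not hold in all Cartesian reverse differential categories (Ex \ref{ex:symplectic}).

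We then use the formula as a composition law to construct the cofree Cartesian reverse differential category over any Cartesian left $k$-linear category (Thm \ref{thm:cofree}). The resulting models show that the formula is optimal in a precise sense. We determine exactly when two words give the same derivative in all models, and we prove that any generally valid chain rule must involve every derivative that ours does (Thm \ref{thm:necessary}). For the $n$-th reverse derivative of $g\circ f$, the number of derivatives of $f$ required is exactly $\Fib_{n+3}-2$, where $\Fib_n$ is the $n$-th Fibonacci number (Cor \ref{cor:fib}). Under the stable rule, $2n-1$ suffice.

\medskip
\noindent\textbf{Conventions:} We fix a commutative semiring $k$ and write $[n]=\{1,\dots,n\}$. Composition is denoted by $\circ$. Finite products are chosen, with projections $\pi_j$ and tuples $\langle-,\dots,-\rangle$, and we suppress the isomorphisms that rebracket or reorder them. Variables stand for generalized elements, so an equation between expressions is an equation between maps. For an indexed list $u=(u_j)$, we write $u[j\mapsto a]$ for the list in which the entry $u_j$ has been set to $a$.

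\section{Reverse Differentiation}

We recall the definitions in the form used in \cite{BL}, and collect the first-order rules on which our calculations rest.

A \textbf{Cartesian left $k$-linear category} \cite[Sec 2.1]{GL} is a category with finite products whose hom-sets are $k$-modules, such that linear combinations are preserved by pre-composition with any map and by post-composition with projections. A map $h(c,u)$ is \textbf{$k$-linear in $u$} if $h(c,su+tu')=s\,h(c,u)+t\,h(c,u')$ for all $s,t\in k$. We write $\iota_j=\langle0,\dots,1,\dots,0\rangle$ for the injection of the $j$-th factor into a product. A functor between two such categories is \textbf{strict} if it preserves linear combinations and the chosen products.

Suppose that each map $f:A\to B$ is assigned a map $\R[f]:A\times B\to A$. For $h:A_1\times\dots\times A_m\to B$, the \textbf{partial reverse derivatives} are $\R_j[h]=\pi_j\circ\R[h]$. Following \cite{BL}, we write
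\[ \rd{e}{z}{a}{b} \]
for the partial reverse derivative of an expression $e$ in the variable $z$, at the point $a$ and applied to $b$. The \textbf{forward derivative} and its partial versions are
\[ \D[f](x,a)=\R_2[\R[f]](x,0,a), \qquad \D_j[h](x,a)=\D[h](x,\iota_j(a)). \]

\begin{definition}[{\cite[Def 13]{CCG}, \cite[Def 2.1]{BL}}]
A \textbf{Cartesian $k$-reverse differential category} is a Cartesian left $k$-linear category with an assignment $\R$, its \textbf{reverse differential combinator}, such that:
\begin{enumerate}[{\bf [RD.1]}]
\item $\R[sf+tg]=s\,\R[f]+t\,\R[g]$ for $s,t\in k$;
\item $\R[f](x,b)$ is $k$-linear in $b$;
\item $\R[1](x,b)=b$ and $\R[\pi_j](x,b)=\iota_j(b)$;
\item $\R[\langle f^1,\dots,f^m\rangle](x,(b_1,\dots,b_m))=\sum_j\R[f^j](x,b_j)$;
\item $\R[g\circ f](x,b)=\R[f](x,\R[g](f(x),b))$;
\item $\R_2[\D[f]](x,0,b)=\R[f](x,b)$;
\item $\D_1[\D[f]](x,a,a')=\D_1[\D[f]](x,a',a)$.
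\end{enumerate}
If only \RD1 to \RD5 are assumed, we call $\R$ a \textbf{first-order combinator}.
\end{definition}

For a first-order combinator we have $\R[\iota_j](x,b)=\pi_j(b)$, and the reverse derivative of a rebracketing or reordering isomorphism is given by its inverse. Applying \RD4 to the tuple $\R[h]=\langle\R_1[h],\dots,\R_m[h]\rangle$ also gives
\begin{equation}\label{eq:partialD}
\D_j[h](x,a)=\rd{\R_j[h](x,z)}{z}{0}{a}.
\end{equation}
The first three parts of the next lemma are variants of \cite[Lemma 2.6]{BL}. We include the proof because we must avoid \RD6 and \RD7.

\begin{lemma}\label{lem:rules}
For a first-order combinator, the following hold.
\begin{enumerate}[(i)]
\item $\rd{e}{z}{a}{b}$ is $k$-linear in $e$ and in $b$, and is zero if $z$ does not occur in $e$.
\item For a map $h$ and expressions $e_1(z),\dots,e_m(z)$, which may contain other variables,
\[ \rd{h(e_1(z),\dots,e_m(z))}{z}{a}{b}=\sum_{j=1}^m\rd{e_j(z)}{z}{a}{\R_j[h](e_1(a),\dots,e_m(a),b)}. \]
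\item Differentiation in $z$ commutes with substituting expressions not containing $z$ for the other variables.
\item Let $h(c,u)$ be $k$-linear in $u$. Then $\R_1[h](c,u,b)$ is $k$-linear in $u$, and $\R_2[h](c,u,b)=\R_2[h](c,0,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Linearity in (i) follows from \RD1 and \RD2. If $z$ does not occur in $e$, then $e$ factors through the tuple of the other projections, so the $z$-component of its reverse derivative is zero by \RD3 to \RD5. For (ii), apply \RD5 and then \RD4 to $h\circ\langle e_1,\dots,e_m\rangle$, and project onto the factor $z$. For (iii), take one $e_j$ to be $z$ and the others free of $z$, and use (i) and \RD3.

For (iv), differentiating $h(c,su+tu')=s\,h(c,u)+t\,h(c,u')$ in $c$ gives the first claim. Differentiating $h(c,u+z)=h(c,u)+h(c,z)$ in $z$ at $0$ gives the second.
\end{proof}

The \textbf{higher-order reverse and forward derivatives} of \cite[Sec 4]{BL} are defined by
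\[ \rho^{(1)}[f]=\R[f],\quad \rho^{(n+1)}[f]=\R_1[\rho^{(n)}[f]],\qquad \partial^{(1)}[f]=\D[f],\quad \partial^{(n+1)}[f]=\D_1[\partial^{(n)}[f]]. \]
The \textbf{stable rule} \cite[Def 4.2]{BL} is the requirement that $\R_1[\D[f]](x,a,b)=\R_1[\R[f]](x,b,a)$ for all $f$.

\section{Mixed Derivatives}

In this section we introduce the derivatives that our formula uses. Throughout, $\R$ is a first-order combinator.

A \textbf{letter} is a natural number, and a \textbf{word} is a finite sequence of letters beginning with $0$. For a word $w$, let $L(w)$ be its set of non-zero letters and let $o(w)$ be its last letter, called the \textbf{output}. The remaining letters form the set of \textbf{inputs}
\[ I(w)=(L(w)\cup\{0\})\setminus\{o(w)\}. \]
A letter is \textbf{new} for $w$ if it does not occur in $w$. A \textbf{renaming} is a permutation of the letters that fixes $0$.

\begin{definition}\label{def:mixed}
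Let $f:A\to B$, and put $X_0=B$ and $X_j=A$ for $j\neq0$. The \textbf{mixed derivative} of $f$ along $w$ is the map
\begin{equation}\label{eq:type}
f_w:A\times\prod_{j\in I(w)}X_j\longrightarrow X_{o(w)},
\end{equation}
written $f_w(x;u)$ and defined by $f_0=f$ and
\[
f_{wi}(x;u)=
\begin{cases}
f_w(x;u) & \text{if } i=o(w),\\[4pt]
\displaystyle\rd{f_w(x;u[i\mapsto z])}{z}{0}{u_{o(w)}} & \text{if } i\in I(w),\\[10pt]
\displaystyle\rd{f_w(z;u)}{z}{x}{u_{o(w)}} & \text{if $i$ is new for $w$.}
\end{cases}
\]
\end{definition}

Thus a new letter differentiates in the point $x$, while an input letter transposes that input with the output. In the notation $f_w(x;u)$, entries of $u$ that are not indexed by $I(w)$ are ignored. When we list the inputs explicitly, we do so in increasing order of their letters.

\begin{example}\label{ex:words}
We have $f_{01}=\R[f]$ and $f_{010}=\D[f]$. More generally, by the definition and \eqref{eq:partialD},
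\[ f_{012\cdots n}=\rho^{(n)}[f],\qquad f_{01020\cdots n0}=\partial^{(n)}[f]. \]
The last two axioms and the stable rule become
\[ \RD6:\ f_{0101}=f_{01},\qquad \RD7:\ f_{01020}=f_{02010},\qquad \text{stable rule}:\ f_{0102}=f_{012}. \]
\end{example}

\begin{lemma}\label{lem:basic}
For every map $f$ and word $w$:
\begin{enumerate}[(i)]
\item $f_w(x;u)$ is $k$-linear in each $u_j$ with $j\in I(w)$.
\item $f_{\theta(w)}(x;u)=f_w(x;(u_{\theta(j)})_j)$ for every renaming $\theta$.
\item If $*$ is any letter new for $w$, the total reverse derivative of $f_w$ is
\begin{equation}\label{eq:total}
\R[f_w]\big((x,u),u_{o(w)}\big)=\Big(f_{w*}(x;u),\ \big(f_{wj}(x;u)\big)_{j\in I(w)}\Big).
\end{equation}
\item If $w'$ has the same letters and output as $w$, and $f_w=f_{w'}$, then $f_{ws}=f_{w's}$ for every sequence of letters $s$. In particular, replacing $ii$ by $i$ in a word does not change the derivative.
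\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows by induction on $w$. We use Lemma \ref{lem:rules}(i) for the input that has just been created and Lemma \ref{lem:rules}(iv) for the others. Parts (ii) and (iv) are immediate from the recursion. By (i) and Lemma \ref{lem:rules}(iv), the point $0$ in the second clause of Definition \ref{def:mixed} can be replaced by any other point, which gives (iii).
\end{proof}

By \eqref{eq:total} and \eqref{eq:partialD}, all partial reverse and forward derivatives of a mixed derivative are again mixed derivatives, up to unused arguments. We next describe how mixed derivatives interact with the Cartesian left $k$-linear structure.

\begin{lemma}\label{lem:structure}
For every word $w$:
\begin{enumerate}[(i)]
\item $(sf+tg)_w=sf_w+tg_w$.
\item If $f=\langle f^1,\dots,f^m\rangle$, then $f_w=\langle f^1_w,\dots,f^m_w\rangle$ when $o(w)=0$, and otherwise
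\[ f_w(x;u)=\sum_{r=1}^m f^r_w(x;u[0\mapsto\pi_r(u_0)]). \]
\item If $(p,\iota)$ is $(1,1)$ or $(\pi_r,\iota_r)$, then
\[
p_w(x;u)=\begin{cases}
p(x)&\text{if } L(w)=\emptyset,\\
p(u_j)&\text{if } L(w)=\{j\}\text{ and }o(w)=0,\\
\iota(u_0)&\text{if } L(w)=\{j\}\text{ and }o(w)=j,\\
0&\text{if } |L(w)|\geq2.
\end{cases}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $w$. Part (i) is Lemma \ref{lem:rules}(i). In (ii), a step from output $0$ to a non-zero output is \RD4, and a step between non-zero outputs is Lemma \ref{lem:rules}(i) and (iii). For a step back to output $0$, differentiating the displayed sum in $u_0$ gives $\sum_r\iota_r\circ f^r_{w0}=\langle f^1_{w0},\dots,f^m_{w0}\rangle$. In (iii), transposition exchanges $p$ and $\iota$. Neither $p(u_j)$ nor $\iota(u_0)$ contains $x$, so a second non-zero letter produces $0$, all of whose derivatives are $0$.
\end{proof}

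We also need the mixed derivatives of a map $h=f_w$. Index the factors of its domain \eqref{eq:type} by $\{\mathsf{pt}\}\cup I(w)$, where $\mathsf{pt}$ labels the point $x$. Let $v$ be a word, renamed so that $L(v)\cap L(w)=\emptyset$, and let $\sigma:L(v)\to\{\mathsf{pt}\}\cup I(w)$ be a function. The \textbf{component} $h_v^\sigma((x,u);y)$ is obtained from $h_v$ as follows. Insert $\iota_{\sigma(p)}(y_p)$ in each non-zero input $p$, and insert $y_0$ in the input $0$ if there is one. If $o(v)\neq0$, post-compose with $\pi_{\sigma(o(v))}$. By multilinearity, $h_v$ is recovered from its components using projections, sums and tuples. Finally, define $\bar\sigma$ on $L(v)\cup\{0\}$ by
\[ \bar\sigma(0)=o(w),\qquad \bar\sigma(p)=p\ \text{ if }\sigma(p)=\mathsf{pt},\qquad \bar\sigma(p)=\sigma(p)\ \text{ if }\sigma(p)\in I(w). \]

\begin{lemma}\label{lem:iterate}
If $\bar\sigma$ is not injective, then $h_v^\sigma=0$. If it is injective, then
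\[ h_v^\sigma((x,u);y)=f_{w\,\bar\sigma(v)}\big(x;u[\bar\sigma(p)\mapsto y_p]_{p\in I(v)}\big), \]
where $\bar\sigma(v)$ is obtained by applying $\bar\sigma$ to each letter of $v$.
\end{lemma}
\begin{proof}
For $v=0$ this says $h=f_{w\,o(w)}$. Suppose the claim holds for $v$, and consider $vq$. We also write $\sigma$ for its restriction to $L(v)$. If $q=o(v)$, nothing changes.

Otherwise, we use Lemma \ref{lem:rules}(ii) and the fact that $\R$ exchanges projections and injections. They show that $h_{vq}^\sigma$ is a partial reverse derivative of $h_v^\sigma$, applied to $y_{o(v)}$. The derivative is taken in $y_q$ if $q\in I(v)$, and in the coordinate $\sigma(q)$ of $(x,u)$ if $q$ is new. In particular a zero component stays zero, so we may assume that $\bar\sigma$ is injective on the letters of $v$.

If $q\in I(v)$, we are transposing the input $\bar\sigma(q)$ of $f_{w\bar\sigma(v)}$. If $q$ is new and $\sigma(q)=\mathsf{pt}$, we are differentiating $f_{w\bar\sigma(v)}$ in $x$. Both operations append $\bar\sigma(q)$ to the word. It remains to treat a new $q$ with $\sigma(q)=j\in I(w)$. If $j$ is not in $\sigma(L(v))$, then $u_j$ occupies the input $j$ of $f_{w\bar\sigma(v)}$, and differentiating in it appends $j$ by \eqref{eq:total}. If $j$ is in $\sigma(L(v))$, which is exactly when injectivity is lost, then $u_j$ no longer occurs and the derivative is zero.
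\end{proof}

We can now translate the last two axioms into rules for rewriting words.

\begin{definition}
Two words are \textbf{equivalent}, written $w\sim w'$, if they are connected by the following replacements of consecutive letters, where $i,j,l$ are distinct letters, any one of which may be $0$:
\[ \W1\ \ ii\leftrightarrow i,\qquad \W2\ \ ijij\leftrightarrow ij,\qquad \W3\ \ ijili\leftrightarrow iliji. \]
Equivalent words have the same letters and the same output.
\end{definition}

\begin{lemma}\label{lem:sound}
For a map $f$, the following are equivalent:
\begin{enumerate}[(i)]
\item the equations \RD6 and \RD7 hold for each of the maps $f_w$;
\item $f_w=f_{w'}$ whenever $w\sim w'$.
\end{enumerate}
In particular, (ii) holds for every map of a Cartesian $k$-reverse differential category.
\end{lemma}
\begin{proof}
Let $h=f_w$ and $i=o(w)$, and take distinct letters $p,q$ new for $w$. The two equations for $h$ are $h_{0p0p}=h_{0p}$ and $h_{0p0q0}=h_{0q0p0}$. Comparing components by Lemma \ref{lem:iterate}, they hold if and only if
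\[ f_{w\,ijij}=f_{w\,ij}\qquad\text{and}\qquad f_{w\,ijili}=f_{w\,iliji} \]
for all distinct letters $j,l\neq i$. By Lemma \ref{lem:basic}(iv), these equalities for all $w$ amount to invariance under \W2 and \W3. Invariance under \W1 always holds.
\end{proof}

\section{Reverse Faà di Bruno's Formula}

Let $w$ be a word and let $\cP$ be a partition of $L(w)$ into non-empty blocks, written $\cP\vdash L(w)$. We associate two kinds of words with these data:
\begin{itemize}
\item for $S\in\cP$, the \textbf{restriction} $w|S$ is obtained by changing every letter outside $S$ to $0$;
\item the \textbf{quotient} $w/\cP$ is obtained by changing every non-zero letter to its block.
\end{itemize}
Here the blocks serve as non-zero letters. Formally a block stands for its least element, although by Lemma \ref{lem:basic}(ii) the choice of names is immaterial. For instance, if $w=0123$ and $\cP=13|2$, then the restrictions are $0103$ and $0020$, and the quotient is $0121$.

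Let $f:A\to B$ and $g:B\to C$, and let $(x;u)$ be the arguments of $(g\circ f)_w$. If a block $S$ does not contain $o(w)$, then $w|S$ has output $0$ and set of inputs $S$, so
\[ y_S=f_{w|S}(x;u) \]
has type $B$. If $o(w)\neq0$, we also put $y_0=u_0$, which has type $C$. The list $y$ now supplies precisely the inputs of $g_{w/\cP}$, and we define
\begin{equation}\label{eq:term}
T_{w,\cP}(x;u)=
\begin{cases}
g_{w/\cP}(f(x);y)&\text{if } o(w)=0,\\[4pt]
f_{w|E}\Big(x;u\big[0\mapsto g_{w/\cP}(f(x);y)\big]\Big)&\text{if } o(w)\in E\in\cP.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
In every Cartesian $k$-reverse differential category, and more generally for every first-order combinator, the following holds for all composable maps $f,g$ and all words $w$:
\begin{equation}\label{eq:main}
(g\circ f)_w=\sum_{\cP\vdash L(w)}T_{w,\cP}.
\end{equation}
In particular, let $w=012\cdots n$ with $n\geq1$, and let $E$ denote the block containing $n$. Then
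\begin{equation}\label{eq:reverse}
\begin{gathered}
\rho^{(n)}[g\circ f](x,u_0,\dots,u_{n-1})\\
=\sum_{\cP\vdash[n]}f_{w|E}\Big(x;\ g_{w/\cP}\big(f(x);\,u_0,\,(f_{w|S}(x;u))_{S\in\cP\setminus\{E\}}\big),\ (u_j)_{j\in E\setminus\{n\}}\Big).
\end{gathered}
\end{equation}
\end{theorem}
\begin{proof}
We use induction on the length of $w$. For $w=0$ the only partition is the empty one, and both sides are $g(f(x))$. Assume \eqref{eq:main} for $w$, put $o=o(w)$, and consider $wi$. If $i=o$, then every restriction and quotient just has its last letter repeated, so neither side changes. From now on let $i\neq o$.

Fix $\cP\vdash L(w)$. We first compute all the partial reverse derivatives of $T=T_{w,\cP}$, applied to $u_o$. Let $E$ be the output of $w/\cP$, so that $E=0$ if $o=0$, and otherwise $E$ is the block of $o$. Put
\[ y_0=u_0,\qquad y_S=f_{(w|S)0}(x;u)\quad\text{for every } S\in\cP. \]
For $S\neq E$ this agrees with the earlier definition, because $w|S$ already ends in $0$. Let $*$ be a letter new for $w$, and put
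\[ c_S=g_{(w/\cP)S}(f(x);y)\qquad\text{for } S\in\cP\cup\{0,*\}. \]
In particular, $c_E=g_{w/\cP}(f(x);y)$ is the subexpression of $T$ headed by $g$.

We apply Lemma \ref{lem:rules}(ii) to $T$ from the outside in, using \eqref{eq:total} at each of its three layers.
\begin{enumerate}[(a)]
\item If $E\neq0$, the outer layer is $f_{w|E}(x;u[0\mapsto c_E])$. Its reverse derivative, applied to $u_o$, has the component $f_{(w|E)*}(x;u[0\mapsto c_E])$ in $x$, and the component $f_{(w|E)j}(x;u[0\mapsto c_E])$ in $u_j$ for $j\in E\setminus\{o\}$. Its component in the input $0$ is $f_{(w|E)0}(x;u)=y_E$, and this is passed to the next layer. If $E=0$, there is no outer layer and the next layer receives $u_0$, which is again $y_E$.
\item The middle layer is $g_{w/\cP}(f(x);y)$. Its reverse derivative, applied to $y_E$, has the component $c_*$ in the point $f(x)$, and the component $c_S$ in each input $S\neq E$.
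\item The inner layer consists of $f(x)$ and the expressions $f_{w|S}(x;u)$ for the blocks $S\neq E$. The reverse derivative of $f$, applied to $c_*$, is $f_{0*}(x;c_*)$. The reverse derivative of $f_{w|S}$, applied to $c_S$, has the component $f_{(w|S)*}(x;u[0\mapsto c_S])$ in $x$, and the component $f_{(w|S)j}(x;u[0\mapsto c_S])$ in $u_j$ for $j\in S$.
\end{enumerate}
Each input $u_j$ occurs in $T$ exactly once. The point $x$ occurs once for each block and once more in $f(x)$. Adding the contributions of these occurrences gives
\begin{align}
\rd{T}{u_0}{0}{u_o}&=c_0&&\text{if } o\neq0,\label{eq:d0}\\
\rd{T}{u_j}{0}{u_o}&=f_{(w|S)j}(x;u[0\mapsto c_S])&&\text{if } j\in S\in\cP,\ j\neq o,\label{eq:dj}\\
\rd{T}{x}{x}{u_o}&=\sum_{S\in\cP}f_{(w|S)*}(x;u[0\mapsto c_S])+f_{0*}(x;c_*).\label{eq:dx}
\end{align}
By the induction hypothesis and Lemma \ref{lem:rules}(i), $(g\circ f)_{wi}$ is the sum over $\cP$ of one of these three expressions.

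Suppose that $i=0$. Then $(w0)|S=(w|S)0$ for every block, and $(w0)/\cP=(w/\cP)0$. So \eqref{eq:d0} is $T_{w0,\cP}$.

Suppose that $i=j\in L(w)$, and let $S$ be the block of $j$. Then $(wj)|S=(w|S)j$, while $(wj)|S'=(w|S')0$ for every other block $S'$, and $(wj)/\cP=(w/\cP)S$. So \eqref{eq:dj} is $T_{wj,\cP}$.

Suppose finally that $i=*$ is new. As in the classical proof of Faà di Bruno's Formula (see \cite{Hardy}), every partition $\cP'$ of $L(w)\cup\{*\}$ comes from a unique $\cP\vdash L(w)$, either by adding $*$ to one block $S$ or by adding the block $\{*\}$. In the first case the restriction of $w*$ to the enlarged block is $(w|S)*$, and the quotient is $(w/\cP)S$ up to renaming. In the second case the restriction to $\{*\}$ is $0\cdots0*$, and the quotient is $(w/\cP)*$. In both cases the restriction to any other block $S'$ is $(w|S')0$. Hence the summands of \eqref{eq:dx} are exactly the terms $T_{w*,\cP'}$ for the partitions $\cP'$ that come from $\cP$.

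In all three cases, summing over $\cP$ gives \eqref{eq:main} for $wi$.
\end{proof}

We now check that the two known formulas are special cases.

\begin{example}\label{ex:forward}
In a word of the form $0p_10p_20\cdots p_m0$, the rule \W3 permutes the non-zero letters $p_r$, and \W2 then removes repetitions among them. Take $w=01020\cdots n0$. In a Cartesian $k$-reverse differential category, Lemma \ref{lem:sound} gives $f_{w|S}=\partial^{(|S|)}[f]$ and $g_{w/\cP}=\partial^{(|\cP|)}[g]$. So \eqref{eq:main} is the forward formula of \cite{CS,GL}.
\end{example}

\begin{corollary}[{\cite[Thm 4.5]{BL}}]\label{cor:stable}
Write $u_S=(u_j)_{j\in S}$. In a Cartesian $k$-reverse differential category satisfying the stable rule, $\rho^{(n)}[g\circ f](x,u_0,\dots,u_{n-1})$ is equal to
\begin{equation}\label{eq:BL}
\sum_{\cP\vdash[n]}\rho^{(|E|)}[f]\Big(x,\ \rho^{(|\cP|)}[g]\big(f(x),u_0,(\partial^{(|S|)}[f](x,u_S))_{S\in\cP\setminus\{E\}}\big),\ u_{E\setminus\{n\}}\Big),
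\end{equation}
where $E$ is the block containing $n$.
\end{corollary}
\begin{proof}
Apply the stable rule $h_{0p0q}=h_{0pq}$ to $h=f_w$ and compare components, as in Lemma \ref{lem:sound}. This shows that mixed derivatives are also invariant under $ijl\leftrightarrow ijil$ for distinct $i,j,l$.

Given any word $w$, first remove adjacent repetitions by \W1. Working from left to right, use the new rule with $i=0$ to insert $0$ between any two adjacent non-zero letters. If the result ends in $0j$ with $j\neq0$, replace this ending by $0j0j$. We arrive at a word $0p_10\cdots p_m0$ with $\{p_1,\dots,p_m\}=L(w)$, followed by $o(w)$ if $o(w)\neq0$. As in Example \ref{ex:forward}, the order and multiplicities of the $p_r$ do not matter.

So $f_w$ depends only on $L(w)$ and $o(w)$. For $L(w)\neq\emptyset$ it is therefore $\partial^{(|L(w)|)}[f]$ if $o(w)=0$ and $\rho^{(|L(w)|)}[f]$ otherwise, with the non-zero inputs in any order. The same holds for $g$, and \eqref{eq:reverse} becomes \eqref{eq:BL}.
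\end{proof}

For $n\leq2$, the formulas \eqref{eq:reverse} and \eqref{eq:BL} agree without any extra hypothesis. For $n=3$, after renaming and applying \W1, formula \eqref{eq:reverse} reads as follows, with the partitions shown on the right:
\begin{align*}
\rho^{(3)}[g\circ f](x,u_0,u_1,u_2)
={}&f_{0123}\big(x;\,g_{01}(f(x);u_0),\,u_1,\,u_2\big)&&123\\
&+f_{012}\big(x;\,g_{012}(f(x);u_0,f_{010}(x;u_1)),\,u_2\big)&&1|23\\
&+f_{0102}\big(x;\,g_{0121}(f(x);u_0,f_{010}(x;u_2)),\,u_1\big)&&13|2\\
&+f_{01}\big(x;\,g_{012}(f(x);u_0,f_{0120}(x;u_1,u_2))\big)&&12|3\\
&+f_{01}\big(x;\,g_{0123}(f(x);u_0,f_{010}(x;u_1),f_{010}(x;u_2))\big).&&1|2|3
\end{align*}
The words $0102$, $0121$ and $0120$ mark where it differs from \eqref{eq:BL}. The difference can already be seen with smooth functions, if we change the transpose.

\begin{example}\label{ex:symplectic}
Consider the smooth functions between the spaces $\mathbb{R}^{2m}$. Give each space the symplectic form $\omega$ which is the direct sum of $m$ copies of $\omega((s,t),(s',t'))=st'-ts'$, and define $\R$ by
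\[ \omega(\R[f](x,b),a)=\omega(b,f'(x)a). \]
Taking adjoints is linear and reverses composition, and products are orthogonal sums, so \RD1 to \RD5 hold. Let $\ell(w)$ be the number of places in $w$ where two adjacent letters differ. Since $\omega$ is antisymmetric, each change of output contributes a sign, and induction on $w$ gives
\[ \omega\big(f_w(x;u),u_{o(w)}\big)=(-1)^{\ell(w)}\,\omega\big(f^{(|L(w)|)}(x)(u_{L(w)}),u_0\big), \]
where $f^{(n)}$ is the usual $n$-th derivative. By Example \ref{ex:words}, \RD6 and \RD7 hold, while $f_{0102}=-f_{012}$.

In the summand $13|2$ above, the signs coming from $0102$ and $0121$ cancel. However, $f_{0120}=-\partial^{(2)}[f]$, so \eqref{eq:BL} has the wrong sign in the summand $12|3$. To be concrete, let $f(s,t)=g(s,t)=(s^2,0)$, $x=u_1=u_2=(1,0)$ and $u_0=(0,1)$. Then $\rho^{(3)}[g\circ f](x,u_0,u_1,u_2)=(0,24)$, whereas \eqref{eq:BL} gives $(0,8)$.
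\end{example}

\section{Cofree Cartesian Reverse Differential Categories}

Cockett and Seely \cite{CS} constructed cofree Cartesian differential categories by taking formal sequences of derivatives as maps and composing them by Faà di Bruno's Formula; see \cite[Thm 3.12]{GL} for the $k$-linear version. Theorem \ref{thm:main} lets us carry out their idea for reverse differentiation, with words in place of natural numbers.

\begin{definition}
Let $\mathbb{A}$ be a Cartesian left $k$-linear category. A \textbf{family} $f_\bullet:A\to B$ in $\mathbb{A}$ consists of a map $f_w$ of type \eqref{eq:type} for every word $w$, such that:
\begin{enumerate}[{\bf [F.1]}]
\item $f_w(x;u)$ is $k$-linear in each input $u_j$;
\item $f_{\theta(w)}(x;u)=f_w(x;(u_{\theta(j)})_j)$ for every renaming $\theta$;
\item $f_w=f_{w'}$ whenever $w\sim w'$.
\end{enumerate}
\end{definition}

By Lemmas \ref{lem:basic} and \ref{lem:sound}, the mixed derivatives of a map in a Cartesian $k$-reverse differential category form a family. We first show that generic families arise in this way too.

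A \textbf{signature} $\Sigma$ consists of a set of sorts and a set of symbols $\phi:X\to Y$, where $X$ and $Y$ are formal bracketed products of sorts. Let $\mathbb{F}_\Sigma$ be the Cartesian left $k$-linear category presented by one family $(\phi^w)_w$ for each symbol $\phi$. Its objects are the formal products. Its maps are the expressions built from identities, projections and the generators $\phi^w$ by composition, tupling and linear combination, modulo the axioms of a Cartesian left $k$-linear category and \textbf{[F.1]} to \textbf{[F.3]}. Thus a strict functor $\mathbb{F}_\Sigma\to\mathbb{A}$ amounts to an object of $\mathbb{A}$ for each sort and a family of the appropriate type for each symbol.

\begin{lemma}\label{lem:generic}
The category $\mathbb{F}_\Sigma$ has a reverse differential combinator for which $(\phi^0)_w=\phi^w$ for every symbol $\phi$ and word $w$.
\end{lemma}
\begin{proof}
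We use the known description of first-order combinators by lenses; see \cite[App B]{CGGWZ} for the additive case. The category $\Lens(\mathbb{A})$ has the same objects as $\mathbb{A}$. A map $X\to Y$ is a pair $(p,p^\sharp)$ with $p:X\to Y$ and $p^\sharp:X\times Y\to X$, where $p^\sharp$ is $k$-linear in its second argument. Linear combinations are taken componentwise. Composites, tuples, identities and projections have their usual first components, and their second components are
\begin{gather*}
(q\circ p)^\sharp(x,z)=p^\sharp(x,q^\sharp(p(x),z)),\qquad \langle p_1,\dots,p_m\rangle^\sharp(x,y)=\sum_rp_r^\sharp(x,\pi_r(y)),\\
1^\sharp(x,y)=y,\qquad \pi_r^\sharp(x,y)=\iota_r(y).
\end{gather*}
This is a Cartesian left $k$-linear category; pre-composition preserves linear combinations because $p^\sharp$ is $k$-linear in its second argument. Comparing these formulas with \RD1 to \RD5, we see that $\R$ is a first-order combinator on $\mathbb{A}$ exactly when $h\mapsto(h,\R[h])$ is a strict functor $\mathbb{A}\to\Lens(\mathbb{A})$.

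Guided by \eqref{eq:total}, we make each generator $\phi^w$ into a lens $\Phi^w$ in $\mathbb{F}_\Sigma$, with second component
\begin{equation}\label{eq:lens}
\big((x,u),u_{o(w)}\big)\longmapsto\Big(\phi^{w*}(x;u),\ \big(\phi^{wj}(x;u)\big)_{j\in I(w)}\Big).
\end{equation}
This is $k$-linear in $u_{o(w)}$ by \textbf{[F.1]}, and it is independent of the new letter $*$ by \textbf{[F.2]}.

We claim that the $\Phi^w$ form a family in $\Lens(\mathbb{F}_\Sigma)$. They satisfy \textbf{[F.2]} because renaming commutes with appending letters. They satisfy \textbf{[F.3]} because $w\sim w'$ implies $wj\sim w'j$ for every letter $j$. For \textbf{[F.1]}, pre-compose $\Phi^w$ with a tuple of lenses $(x,x^\sharp)$ and $(u_l,u_l^\sharp)$, for $l\in I(w)$. The second component of the result, at $(z,u_{o(w)})$, is
\[ x^\sharp\big(z,\phi^{w*}(x;u)\big)+\sum_{l\in I(w)}u_l^\sharp\big(z,\phi^{wl}(x;u)\big), \]
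where $x$ and the $u_l$ are evaluated at $z$. Fix $j\in I(w)$. The summand $l=j$ is $k$-linear in $u_j^\sharp$ and does not involve $u_j$. Every other summand is $k$-linear in $u_j$ and does not involve $u_j^\sharp$. So the sum is $k$-linear in the pair $(u_j,u_j^\sharp)$, as is the first component $\phi^w(x;u)$. This proves the claim.

We therefore obtain a strict functor $\mathbb{F}_\Sigma\to\Lens(\mathbb{F}_\Sigma)$. Its first component fixes the generators, and hence fixes all maps. So it defines a first-order combinator $\R$ for which $\R[\phi^w]$ is \eqref{eq:lens}. Induction on $w$ gives $(\phi^0)_w=\phi^w$, using \W1 when the last letter is repeated.

It remains to prove \RD6 and \RD7. Call a map $h$ \emph{good} if $h_{0101}=h_{01}$ and $h_{01020}=h_{02010}$. The generators are good by \textbf{[F.3]} and Lemma \ref{lem:sound}, applied to $\phi^0$. By Lemma \ref{lem:structure}, identities and projections are good, and so are tuples and linear combinations of good maps. Since Theorem \ref{thm:main} holds for first-order combinators, we also have
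\begin{align*}
(g\circ f)_{0101}(x;u_0)&=f_{0101}\big(x;g_{0101}(f(x);u_0)\big),\\
(g\circ f)_{01020}(x;u_1,u_2)&=g_{01020}\big(f(x);f_{010}(x;u_1),f_{010}(x;u_2)\big)+g_{01010}\big(f(x);f_{01020}(x;u_1,u_2)\big).
\end{align*}
If $f$ and $g$ are good, the first expression equals $(g\circ f)_{01}(x;u_0)$ and the second is symmetric in $u_1$ and $u_2$. So $g\circ f$ is good, and it follows that every map of $\mathbb{F}_\Sigma$ is good.
\end{proof}

Let $\RFaa(\mathbb{A})$ have the objects and product objects of $\mathbb{A}$, with families as maps. We define its operations by reading our earlier formulas as definitions:
\begin{itemize}
\item composition is given by \eqref{eq:main}, with $f_0(x)$ in place of $f(x)$;
\item linear combinations, tuples, identities and projections are given by Lemma \ref{lem:structure};
\item $\R[f_\bullet]$ is the collection of maps whose components are given by Lemma \ref{lem:iterate} with $w=01$.
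\end{itemize}
All of these formulas use only the Cartesian left $k$-linear structure of $\mathbb{A}$. We put $\varepsilon(f_\bullet)=f_0$.

\begin{theorem}\label{thm:cofree}
$\RFaa(\mathbb{A})$ is a Cartesian $k$-reverse differential category, and $\varepsilon:\RFaa(\mathbb{A})\to\mathbb{A}$ is a strict functor which sends the mixed derivative of $f_\bullet$ along $w$ to $f_w$. Moreover, $\RFaa(\mathbb{A})$ is cofree over $\mathbb{A}$: for every Cartesian $k$-reverse differential category $\mathbb{X}$ and strict functor $\cF:\mathbb{X}\to\mathbb{A}$, there is a unique strict functor $\cF^\flat:\mathbb{X}\to\RFaa(\mathbb{A})$ that preserves $\R$ and satisfies $\varepsilon\circ\cF^\flat=\cF$.
\end{theorem}
\begin{proof}
Given $\mathbb{X}$ and $\cF$, define $\cF^\flat(h)=(\cF(h_w))_w$, which is a family. By Theorem \ref{thm:main} and Lemmas \ref{lem:structure} and \ref{lem:iterate}, the assignment $\cF^\flat$ carries each operation of $\mathbb{X}$, including $\R$, to the corresponding operation on families.

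Now take finitely many families in $\mathbb{A}$, with their domains and codomains written as products of given objects. Choose a signature $\Sigma$ with a sort for each of these objects and a symbol for each family, and let $\cF:\mathbb{F}_\Sigma\to\mathbb{A}$ be the resulting strict functor. By Lemma \ref{lem:generic}, the previous paragraph applies to $\cF$, and the given families are the $\cF^\flat(\phi^0)$. Hence any expression in the given families is the image under $\cF^\flat$ of the same expression in the maps $\phi^0$. This has three consequences.

First, each operation takes families to families. Second, every axiom of a Cartesian $k$-reverse differential category holds in $\RFaa(\mathbb{A})$. Indeed, each axiom, including those for a category with chosen products, is an equation between two such expressions, and that equation holds in $\mathbb{F}_\Sigma$. Third, the mixed derivative of $f_\bullet=\cF^\flat(\phi^0)$ along $w$ is $\cF^\flat(\phi^w)$, which $\varepsilon$ sends to $\cF(\phi^w)=f_w$.

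The defining formulas at the word $0$ show that $\varepsilon$ is a strict functor. The first paragraph now gives the existence of $\cF^\flat$ in general. If $\mathcal{G}$ is another such functor, then it preserves mixed derivatives. So the entry of the family $\mathcal{G}(h)$ at $w$ is $\varepsilon(\mathcal{G}(h_w))=\cF(h_w)$, and $\mathcal{G}=\cF^\flat$.
\end{proof}

\section{Necessity of the Mixed Derivatives}

Formula \eqref{eq:reverse} involves more kinds of derivatives than \eqref{eq:BL}. We finish by showing that all of them are needed. In this section we assume that $0\neq1$ in $k$.

Two words are \textbf{similar} if they become equivalent after a renaming. Derivatives along similar words agree up to the order of their inputs. A \textbf{chain rule for $w$} is an expression built from identities, projections and symbols $f_v$ and $g_v$, by composition, tupling and linear combination, which equals $(g\circ f)_w$ for all $f:A\to B$ and $g:B\to C$ in all Cartesian $k$-reverse differential categories.

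\begin{theorem}\label{thm:necessary}
Let $w$ be a word.
\begin{enumerate}[(i)]
\item Let $w'$ have the same letters and output as $w$. Then $f_w=f_{w'}$ holds for all maps in all Cartesian $k$-reverse differential categories if and only if $w\sim w'$.
\item Let $\cP\vdash L(w)$. Every chain rule for $w$ contains a symbol $g_v$ with $v$ similar to $w/\cP$. For each $S\in\cP$, it also contains a symbol $f_v$ with $v$ similar to $w|S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathbb{A}$ be the category of $k$-modules and arbitrary functions. We construct families $k^M\to k^N$ in $\mathbb{A}$, for finite sets $M$ and $N$. Suppose we are given coefficients $\alpha_v(r,\sigma)\in k$ for all words $v$, all $r\in N$ and all functions $\sigma:L(v)\to M$. There is a unique map $f_v$, constant in $x$ and multilinear in the inputs, such that
\[ f_v(x;u)\cdot u_{o(v)}=\sum_{r,\sigma}\alpha_v(r,\sigma)\,(u_0)_r\prod_{j\in L(v)}(u_j)_{\sigma(j)}, \]
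where the left side is the standard dot product. These maps form a family provided that $\alpha_v$ depends only on the equivalence class of $v$, and $\alpha_{\theta(v)}(r,\sigma)=\alpha_v(r,\sigma\circ\theta)$ for all renamings $\theta$. When $N$ is a singleton we omit $r$.

For (i), one direction is Lemma \ref{lem:sound}. For the other, take $M=L(w)$ and let $N$ be a singleton. Put $\alpha_v(\sigma)=1$ if $\sigma$ is bijective and $\sigma(v)\sim w$, where $\sigma$ is extended by $\sigma(0)=0$. Put $\alpha_v(\sigma)=0$ otherwise. This defines a family $f_\bullet$. If $w'\not\sim w$, then $\alpha_w(\mathrm{id})=1$ and $\alpha_{w'}(\mathrm{id})=0$. By Theorem \ref{thm:cofree}, the mixed derivatives of $f_\bullet$ along $w$ and $w'$ are then different maps of $\RFaa(\mathbb{A})$.

For (ii), evaluate the chain rule in $\RFaa(\mathbb{A})$ and apply $\varepsilon$. This shows that, on the entries of any two composable families in $\mathbb{A}$, the chain rule takes the value $\sum_{\cQ\vdash L(w)}T_{w,\cQ}$. Define families $f_\bullet:k^{L(w)}\to k^{\cP}$ and $g_\bullet:k^{\cP}\to k$ by the coefficients
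\[
\alpha_v(S,\sigma)=\begin{cases}1&\text{if $\sigma$ is a bijection onto $S$,}\\0&\text{otherwise,}\end{cases}
\qquad
\beta_v(\tau)=\begin{cases}1&\text{if $\tau$ is a bijection onto $\cP$,}\\0&\text{otherwise.}\end{cases}
\]
In both cases of \eqref{eq:term}, the coefficient of $T_{w,\cQ}$ at the identity function of $L(w)$ is
\[ \sum_{\tau:\cQ\to\cP}\beta_{w/\cQ}(\tau)\prod_{S\in\cQ}\alpha_{w|S}\big(\tau(S),\,S\hookrightarrow L(w)\big). \]
A summand vanishes unless $\tau(S)=S$ for all $S\in\cQ$, which forces $\cQ=\cP$ and $\tau=\mathrm{id}$. So the corresponding coefficient of $\sum_\cQ T_{w,\cQ}$ is
\begin{equation}\label{eq:coefficient}
\beta_{w/\cP}(\mathrm{id})\prod_{S\in\cP}\alpha_{w|S}\big(S,\,S\hookrightarrow L(w)\big)=1.
\end{equation}
Fix $S\in\cP$ and replace $\alpha_v$ by $0$ for all $v$ similar to $w|S$. The result is still a family, and the coefficient \eqref{eq:coefficient} becomes $0$. A chain rule containing none of these symbols $f_v$ would take the same value before and after the replacement, which is a contradiction. Replacing $\beta_v$ by $0$ for all $v$ similar to $w/\cP$ proves the claim about $g$ in the same way.
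\end{proof}

We now count the derivatives of $f$ that are needed for $\rho^{(n)}[g\circ f]$. The Fibonacci numbers are indexed so that $\Fib_1=\Fib_2=1$.

\begin{corollary}\label{cor:fib}
For $n\geq1$, consider the similarity classes of words $v$ with $L(v)\neq\emptyset$ for which $f_v$ occurs in a given chain rule for $012\cdots n$. The least possible number of such classes is $\Fib_{n+3}-2$, and it is attained by \eqref{eq:reverse}. For $n\geq3$, no chain rule for $012\cdots n$ involves only $f$, $g$ and their derivatives $\rho^{(m)}$ and $\partial^{(m)}$.
\end{corollary}
\begin{proof}
Let $w=012\cdots n$. By Theorems \ref{thm:main} and \ref{thm:necessary}, the least number is the number of similarity classes among the words $w|S$ with $\emptyset\neq S\subseteq[n]$. Split $S$ into its maximal runs of consecutive integers. The \emph{shape} of $S$ is the sequence $(\ell_1,\dots,\ell_r)$ of their lengths, together with the information of whether $n\in S$. Sets of the same shape give similar words, by \W1.

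For the converse we borrow the tree invariant that Munn used for free inverse semigroups \cite{Munn}. Regard a word $v$ as a walk, with pauses, in the complete graph on the letters. Let $\red(v)$ be the unique reduced walk obtained by the replacements $ii\to i$ and $iji\to i$. Let $\mathcal{M}(v)$ be the set of reductions of the non-empty prefixes of $v$. These are the endpoint and the set of visited vertices of the lifted walk in the universal covering tree. Each of \W1, \W2 and \W3 preserves both, and both commute with renaming.

The word $\red(w|S)$ ends in $0$ exactly when $n\notin S$. It lists, in order and separated by zeros, the runs that have length at least two or contain $n$. Every other run is a singleton $\{j\}$. Such a run contributes one element $pj$ to $\mathcal{M}(w|S)$, where $p$ is the prefix of $\red(w|S)$ ending at the zero where the run was deleted. These are exactly the elements of $\mathcal{M}(w|S)$ that are not prefixes of $\red(w|S)$. So the two invariants determine the lengths of the surviving runs and the number of deleted runs at each zero. Hence the similarity class of $w|S$ determines the shape of $S$.

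It remains to count shapes. A sequence $(\ell_1,\dots,\ell_r)$ occurs with $n\notin S$ exactly when $\sum_t(\ell_t+1)\leq n$, and it occurs with $n\in S$ exactly when $\sum_t(\ell_t+1)\leq n+1$. Let $a_m$ be the number of sequences of positive integers, including the empty one, with $\sum_t(\ell_t+1)\leq m$. Then $a_0=a_1=1$. For $m\geq2$, there are $a_{m-2}$ sequences that begin with $1$. There are $a_{m-1}$ others, as one sees by lowering the first entry when there is one. Thus $a_m=\Fib_{m+1}$, and the number of shapes is
\[ (a_n-1)+(a_{n+1}-1)=\Fib_{n+3}-2. \]

Finally, let $n\geq3$ and $S=\{1,2\}$, so that $w|S\sim0120$. Among the words defining the $\rho^{(m)}$ and $\partial^{(m)}$, only $01020$ has two non-zero letters and output $0$. It is not similar to $0120$, because $\red(01020)=0$ while $\red(0120)=0120$. The last claim therefore follows from Theorem \ref{thm:necessary}(ii).
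\end{proof}

For $n=1,\dots,6$, a general reverse chain rule thus requires $1,3,6,11,19,32$ derivatives of $f$, where the formula \eqref{eq:BL} for the stable case uses $1,3,5,7,9,11$. The two formulas have the same number of summands at every order.

\end{document}
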